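# Undecidability of Lagrangian Duality in Vector Optimization in Real Linear Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the usual axioms of set theory (ZFC, assumed consistent) do not decide whether Jahn's Lagrangian dual reaches the efficient solutions of an explicit convex problem. We give an unconstrained infinite-dimensional problem with a solid, closed, pointed ordering cone and a closed upper image. Its dual solutions are exactly its minimal values if the continuum hypothesis holds, and its dual is infeasible otherwise. With a specially constructed cone, strong duality is equivalent to the continuum hypothesis even for one decision variable. Without Slater's condition, an explicit scalar convex problem has duality gap $m$ exactly when $2^{\aleph_0}=\aleph_m$. Moreover, every $\Sigma^2_1$ sentence is equivalent to strong duality for an explicit linear problem with two objectives and continuum many variables and equality constraints. We also prove in ZFC that no condition quantifying only over sequences of primal vectors and scalars characterizes strong duality at an efficient solution, even for solid cones under Slater's condition.

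**Keywords.** Vector optimization, strong duality, regularity, proper efficiency, convex core topology, continuum hypothesis

**Mathematics Subject Classification.** 90C48, 90C29, 49N15, 03E35, 03E50

## 1. Introduction

A duality theorem turns the optimality of a point into the existence of a certificate. In convex vector optimization, the certificate proposed by Jahn [9] consists of a weight for the objectives and a Lagrange multiplier for the constraints. Günther, Khazayel and Tammer [6] have carried this approach over to real linear spaces, with a view to finance and risk theory.

The theorems in [6] rest on hypotheses that are themselves separation statements. These are the normality or stability of the scalarized problems, the closedness of the upper image in the convex core topology and, for a given efficient solution, the existence of a dilating cone. To apply the theory, one would like to recognize these properties from the primal data. The literature offers three kinds of results on this question:

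- There are sufficient conditions of interior point type, formulated with the core and related notions (see Adán and Novo [1], Cuong and Tran [4], Khanh, Khoa and Mo [14], and [6]).
- There are exact characterizations that use conjugate mappings or a topological closure. Examples are the results of Dinh and Long [5] on stable strong duality and the Kreps–Yan theorem on strictly positive separation (see Jouini, Napp and Schachermayer [11], Rokhlin [21]).
- There are counterexamples to particular criteria. Klee [15] showed that algebraically closed convex sets need not be closed in the convex core topology. McCarthy, Mikkola and Thomas [18] study the corresponding question for cones and note that they know no nontrivial exact condition. Strictly positive separation can also fail in nonseparable spaces [11].

These results leave room for a more refined algebraic criterion that is exact. We show that the obstacle lies deeper: for problems given by short formulas, duality may be neither provable nor refutable. Write CH for the continuum hypothesis $2^{\aleph_0}=\aleph_1$. Our results are as follows.

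- **Strong duality.** There is an unconstrained convex problem, with values in a lattice of bounded functions and with a closed upper image, whose minimal values coincide with its dual solutions under CH. If CH fails, the dual is infeasible (Theorem 4.1). Scalar duality holds here for every weight, so the phenomenon is specific to vector optimization. For another solid cone, one decision variable suffices to make strong duality equivalent to CH (Theorem 4.2).
- **Converse duality and the gap.** For a problem with a relatively solid cone, converse duality is equivalent to CH (Theorem 4.3). For a scalar problem without a Slater point, the duality gap is $m$ if and only if $2^{\aleph_0}=\aleph_m$ (Theorem 4.4).
- **Primal criteria.** No condition quantifying only over sequences of vectors and scalars characterizes strong duality, or closedness of the upper image (Theorem 4.5). This covers all conditions built from cores, intrinsic cores and algebraic closures.
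- **Universality.** Every statement of the form "there is a set of reals with a given projective property" is an instance of strong duality for a linear problem with two objectives (Theorem 5.1). Strong duality at a point of an explicit problem is always a statement of this form (Proposition 5.1).

The theorems of [6] are not affected. What is undecidable is whether they apply to a given problem and a given efficient solution.

The combinatorial input for Section 4 is a classical theorem of Sierpiński [22] and Kuratowski [16]. The same circle of ideas gives the undecidability of learnability due to Ben-David et al. [3]. A numerical invariant that measures the continuum was found in homological algebra by Osofsky [20]. Splitting a strictly positive weight into countably many level sets goes back to Kelley [13], and set-theoretic aspects of strictly positive measures are studied by Magidor and Plebanek [17]. We are not aware of earlier results of the above kind for Lagrangian duality.

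## 2. Preliminaries

We work in ZFC. Independence statements presuppose its consistency. For every integer $m\ge1$, the equation $2^{\aleph_0}=\aleph_m$ is consistent with ZFC (see Jech [10]).

Let $\mathbb N=\{0,1,\dots\}$. For a set $J$, let $\mathbb R^{(J)}$ be the space of finitely supported real functions on $J$, with unit vectors $e_j$. Its algebraic dual is $\mathbb R^J$, with the pairing $\langle w,x\rangle=\sum_j w_jx_j$.

Let $E$ be a real linear space with algebraic dual $E'$. The convex core topology $\tau_c$ is the finest locally convex topology on $E$. Every real-valued convex function on $E$ is $\tau_c$-continuous. A convex set is *solid* if its core is nonempty, and *relatively solid* if its intrinsic core is nonempty. A solid convex set is $\tau_c$-closed if and only if it is algebraically closed, that is, it meets each line in a closed set (see [6, Sec. 2]).

All ordering cones $K\subseteq E$ in this paper are convex, pointed and different from $\{0\}$. We put
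$$K^+=\{k'\in E'\mid k'\ge0\text{ on }K\},\qquad K^\#=\{k'\in E'\mid k'>0\text{ on }K\setminus\{0\}\}.$$
For $Y\subseteq E$, let $\mathrm{MIN}(Y,K)=\{y\in Y\mid Y\cap(y-K)=\{y\}\}$ and $\mathrm{MAX}(Y,K)=\mathrm{MIN}(Y,-K)$. Let $\mathrm{PMIN}(Y,K)$ be the set of Henig properly minimal points. These are the points that are minimal for the preorder of some convex cone $D\ne E$ with $K\setminus\{0\}\subseteq\operatorname{cor}D$.

### 2.1. Primal and dual problems

Let $X,V$ be real linear spaces, $\widehat\Omega\subseteq X$ a convex set and $C\subseteq V$ a convex cone. Given $f:\widehat\Omega\to E$ and $g:\widehat\Omega\to V$, the primal problem is
$$f(x)\to\min\ \text{w.r.t. }K,\qquad x\in\Omega:=\{x\in\widehat\Omega\mid g(x)\in-C\}.\tag{P}$$
Its *upper image* is $f[\Omega]+K$. A point $x\in\Omega$ is *efficient* if $f(x)\in\mathrm{MIN}(f[\Omega],K)$. The *dual solutions* are the elements of $\mathrm{MAX}(\Psi,K)$, where
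$$\Psi=\{y\in E\mid\exists k'\in K^\#,\ c'\in C^+\ \forall x\in\widehat\Omega:\ k'(f(x))+c'(g(x))\ge k'(y)\}.$$
This is problem $\mathscr D_1$ of [6]. *Strong duality* holds at a minimal value if that value is a dual solution. *Converse duality* holds if every dual solution lies in the upper image.

A weight $k'\in K^+$ is *normal* if
$$\inf_{x\in\Omega}k'(f(x))=\sup_{c'\in C^+}\ \inf_{x\in\widehat\Omega}\big(k'(f(x))+c'(g(x))\big).$$
It is *stable* if, in addition, the supremum is attained. The regularity conditions (R1) and (R3) of [6] say that all $k'\in K^\#$ are normal and stable, respectively. Conditions (R2) and (R4) say the same of all $k'\in K^+\setminus(-K^+)$.

**Proposition 2.1** ([6, Lem. 3.1, Th. 4.1, 4.2, 4.4 and 4.6]). *The following assertions hold:*

1° *Every point of $\Psi\cap(f[\Omega]+K)$ is a dual solution. It minimizes, over the upper image, each weight $k'$ that certifies its membership in $\Psi$.*

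2° *If the upper image is convex and $\tau_c$-closed and (R1) holds, then converse duality holds.*

3° *If the upper image is convex and $\tau_c$-closed and (R3) holds, then $\mathrm{MAX}(\Psi,K)=\mathrm{PMIN}(f[\Omega],K)\subseteq\mathrm{MIN}(f[\Omega],K)$.*

We call the following requirements the *standard assumptions*:

**(S)** The cone $K$ is solid, pointed and $\tau_c$-closed, and $K^\#\neq\emptyset$. The map $f$ is $K$-convex and $g$ is $C$-convex. There is $x\in\widehat\Omega$ with $g(x)\in-\operatorname{cor}C$. The upper image is $\tau_c$-closed.

They imply (R1)–(R4) [6, Rem. 4.6]. If no constraint map is specified, we take $V=\mathbb R$, $C=\mathbb R_+$ and $g\equiv-1$. Then Slater's condition holds, and $c'=0$ is an optimal multiplier for every weight.

### 2.2. Explicit problems

We call (P) *explicit* if its data are Borel with recursive codes (see Moschovakis [19]). Thus $X,E,V$ are Borel subsets of standard Polish spaces, the sets $\widehat\Omega,K,C$ are Borel, and the linear operations, $f$ and $g$ are Borel maps.

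If $J$ is a Borel set, the elements of $\mathbb R^{(J)}$ are coded by finite lists of indices and coefficients. Functions of finitely many binary coordinates are coded by their tables of values. With these codings, all problems in Section 4 are explicit when the index set is $\mathbb R$.

## 3. Assignments and linear inequalities

Let $I$ be an infinite set, $d\ge2$ an integer and $J=I^d$. A *line* is a subset of $J$ obtained by fixing all coordinates but one. Each point lies on exactly $d$ lines. Let $\mathcal L$ be the set of lines, and let $\mathcal L(S)$ be the set of lines that meet $S\subseteq J$.

An *assignment* on $J_0\subseteq J$ is a map $\sigma:J_0\to\mathcal L$ with $j\in\sigma(j)$ for all $j\in J_0$.

**Proposition 3.1** (Sierpiński [22], Kuratowski [16]). *The following assertions hold:*

1° *There is a countable-to-one assignment on $J$ if and only if $|I|\le\aleph_{d-1}$.*

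2° *There is a finite-to-one assignment on $J$ if and only if $|I|\le\aleph_{d-2}$.*

The usual formulation partitions $J$ into $d$ sets such that the $i$-th set meets each line of direction $i$ in a countable, respectively finite, set. That set consists of the points assigned to lines of direction $i$.

**Lemma 3.1.** *Let $u\in\mathbb R_+^{\mathcal L}$.*

1° *If $|S|\le\sum_{L\in\mathcal L(S)}u_L$ for all finite subsets $S$ of a set $J_0\subseteq J$, then there is a finite-to-one assignment on $J_0$.*

2° *If $|I|>\aleph_{d-2}$ and $\varepsilon>0$, then some finite nonempty $S\subseteq J$ satisfies $\sum_{L\in\mathcal L(S)}u_L<\varepsilon|S|$.*

*Proof.* 1° Give each line $L$ a set of $\lceil u_L\rceil$ seats, and allow a point to take any seat of a line through it. Each point has finitely many choices, and any finite set $S\subseteq J_0$ has at least $|S|$ choices in total. By the marriage theorem for families of finite sets [7], the points of $J_0$ can take distinct seats.

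2° Otherwise, 1° applies to $u/\varepsilon$ and $J_0=J$. This contradicts Proposition 3.1 (2°). □

For $x\in\mathbb R^{(J)}$, write $\max_Lx=\max_{j\in L}x_j$. Lines are infinite, so this number is nonnegative. It vanishes for all but finitely many lines. Hence
$$p(x):=\frac1{2d}\sum_{L\in\mathcal L}\max\nolimits_Lx\tag{3.1}$$
is a nonnegative sublinear function, and $p(x)=0$ if and only if $x\le0$. For $d=2$, it is a quarter of the sum of all row maxima and column maxima of the matrix $x$.

We call $x$ *saturated* if every $j\in J$ lies on a line $L$ with $x_j=\max_Lx$. The zero vector is saturated.

**Lemma 3.2.** *The following assertions hold:*

1° *If $|I|\le\aleph_{d-1}$ and $x$ is saturated, then there is $w\in(0,\frac12]^J$ with $\langle w,\cdot\rangle\le p$ and $\langle w,x\rangle=p(x)$.*

2° *If some $w\in(0,\infty)^J$ satisfies $\langle w,\cdot\rangle\le p$, then $|I|\le\aleph_{d-1}$.*

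*Proof.* 1° Put $M_L=\{j\in L\mid x_j=\max_Lx\}$, and take a countable-to-one assignment $\sigma$ on $J$. If $j\notin M_{\sigma(j)}$, then $\sigma(j)$ is one of the finitely many lines that meet the support of $x$. So there are only countably many such points $j$. Since $x$ is saturated, we can reassign each of them to a line $L$ with $j\in M_L$. The assignment remains countable-to-one, and now $\sigma^{-1}(L)\subseteq M_L$ for all $L$.

For each line $L$, choose a probability vector $\mu_L$ that has countable support in $M_L$ and is positive on $\sigma^{-1}(L)$. Put $w=\frac1{2d}\sum_L\mu_L$. Each point lies on $d$ lines, so $0<w_j\le\frac12$. Finally, $\langle\mu_L,z\rangle\le\max_Lz$ for all $z$, with equality for $z=x$. Summing over $L$ proves the assertion.

2° For $m\ge1$, let $J_m=\{j\mid w_j\ge1/m\}$. Every finite $S\subseteq J_m$ satisfies
$$|S|\le m\langle w,1_S\rangle\le m\,p(1_S)\le m|\mathcal L(S)|.$$
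By Lemma 3.1 (1°), there is a finite-to-one assignment $\sigma_m$ on $J_m$. Assign each $j$ by $\sigma_m$ for the least $m$ with $j\in J_m$. This gives a countable-to-one assignment on $J$, and Proposition 3.1 (1°) applies. □

## 4. Undecidable duality assertions

We keep the notation of Section 3.

### 4.1. Strong vector duality

Let $E$ be the space of real functions on $Z=\{0,1\}^J$ that depend on finitely many coordinates, and let $K$ be the cone of nonnegative functions. Write $\mathbf 1$ for the constant function and $\xi_j$ for the $j$-th coordinate function. We consider
$$f(x):=p(x)\mathbf 1-\sum_{j\in J}x_j\xi_j\to\min\ \text{w.r.t. }K,\qquad x\in\Omega=X=\mathbb R^{(J)}.\tag{4.1}$$

**Theorem 4.1.** *Problem (4.1) satisfies (S), and its efficient solutions are exactly the saturated vectors. Moreover:*

1° *If $|I|\le\aleph_{d-1}$, then $\mathrm{MIN}(f[\Omega],K)=\mathrm{PMIN}(f[\Omega],K)=\mathrm{MAX}(\Psi,K)$.*

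2° *If $|I|>\aleph_{d-1}$, then $\Psi=\emptyset$ and $\mathrm{PMIN}(f[\Omega],K)=\emptyset$.*

*In particular, for $I=\mathbb R$ and $d=2$, strong duality at any minimal value is equivalent to CH.*

*Proof.* We first verify (S). The cone $K$ is pointed, it is an intersection of closed half-spaces, and $\mathbf 1\in\operatorname{cor}K$. For $w\in(0,1)^J$, let $k'_w$ be the expectation under which the $\xi_j$ are independent with means $w_j$. Every nonempty cylinder has positive probability, so $k'_w\in K^\#$. The map $f$ is $K$-convex because $p$ is convex.

For finite $F\subseteq J$, let $E_F$ be the space of functions that depend only on the coordinates in $F$. Suppose that $y\in E_F$ and $y\ge f(x)$. Evaluate this inequality at the points of $Z$ that vanish outside $F$. Since $p(x1_F)\le p(x)$, we obtain $y\ge f(x1_F)$. Thus $(f[\Omega]+K)\cap E_F$ is the projection of the polyhedron
$$\{(x,y)\in\mathbb R^F\times E_F\mid y\ge f(x)\},$$
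and is therefore closed. Every line in $E$ lies in some $E_F$, so the upper image is algebraically closed. It is solid and convex, hence $\tau_c$-closed.

Suppose that $x$ is not saturated. Then some $j$ satisfies $x_j<\max_Lx$ for all $d$ lines $L$ through $j$. For small $\varepsilon>0$, we get $f(x+\varepsilon e_j)=f(x)-\varepsilon\xi_j$. So $x$ is not efficient.

Suppose that $x$ is saturated and $|I|\le\aleph_{d-1}$. With $w$ from Lemma 3.2 (1°),
$$k'_w(f(z))=p(z)-\langle w,z\rangle\ge0=k'_w(f(x))\qquad\text{for all }z\in X.$$
Hence $x$ is efficient and $f(x)\in\Psi$. Together with Proposition 2.1, this proves 1°.

Now let $I$ be arbitrary, let $x$ be saturated, and suppose that $f(z)\le f(x)$. Choose a countably infinite $I_0\subseteq I$ such that $I_0^d$ contains the supports of $x$ and $z$. The problem built on $I_0$ is a restriction of (4.1), and $x$ is saturated in it. The preceding paragraph gives $f(z)=f(x)$. So $x$ is efficient.

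Finally, suppose that $\Psi\ne\emptyset$. Then $k'\circ f$ is bounded below for some $k'\in K^\#$ with $k'(\mathbf 1)=1$. By positive homogeneity, $k'\circ f\ge0$. The numbers $w_j=k'(\xi_j)$ are therefore positive and satisfy $\langle w,\cdot\rangle\le p$. Lemma 3.2 (2°) gives $|I|\le\aleph_{d-1}$. With Proposition 2.1 (3°), this proves 2°. □

**Remark 4.1.** Problem (4.1) is a portfolio problem. The $\xi_j$ are digital options, $p(x)$ is the price of the portfolio $x$, and $f(x)$ is its loss. Efficiency of $x=0$ means absence of arbitrage, and dual feasibility means existence of a strictly positive consistent price system. For $I=\mathbb R$ and $d=2$, the fundamental theorem of asset pricing for this market is thus equivalent to CH. All finite-dimensional restrictions are polyhedral, so the theorem also limits extensions of Isermann's theorem [8].

The proof applies equally with the Banach lattice $C(Z)$ in place of $E$, except for the closedness of the upper image. There, too, all minimal values solve the dual if $|I|\le\aleph_{d-1}$, and $\Psi=\emptyset$ otherwise. Positive functionals on $C(Z)$ are continuous, so the same undecidability occurs in Jahn's topological setting.

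**Remark 4.2.** The undecidable statement is not hidden in the data. Take a model of ZFC in which CH fails, and collapse the continuum to $\aleph_1$ by countable conditions. This adds no reals [10]. For $I=\mathbb R$ and $d=2$, the two models have the same $X$, $E$, $K$ and $f$, and the same sequences of vectors. The dual is infeasible in the first model and reaches every minimal value in the second.

### 4.2. One decision variable

Let $E$ now have the basis $e$, $\xi_j$ $(j\in J)$, $\eta_t$ $(0<t\le1)$. For $y=\alpha e+\sum_j\beta_j\xi_j+\sum_t\gamma_t\eta_t$, define
$$h_y(s)=\alpha+\sum_t\gamma_t(t-s)_+^2\quad(0\le s\le1),\qquad\lambda(y)=\alpha+\sum_j\beta_j-\sum_tt\gamma_t.$$
Note that $h_y\equiv0$ only if $\alpha=0$ and $\gamma=0$. Indeed, $h_y(1)=\alpha$, and one then considers $s$ just below the largest $t$ with $\gamma_t\neq0$. We consider (P) with
$$K=\{y\mid\min h_y\ge p(-\beta),\ \lambda(y)\ge0\},\qquad\Omega=[0,1],\qquad f(0)=0,\quad f(t)=\eta_t\ \ (t>0).\tag{4.2}$$

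**Theorem 4.2.** *Problem (4.2) satisfies (S), and every $t\in[0,1]$ is efficient. Strong duality holds at $f(t)$ for all $t>0$. It holds at $f(0)$ if and only if $|I|\le\aleph_{d-1}$. For $I=\mathbb R$ and $d=2$, this condition is CH.*

*Proof.* The function $q(y)=\max\{p(-\beta)-\min h_y,\ -\lambda(y)\}$ is sublinear, with $K=\{q\le0\}$ and $q(e)=-1$. Hence $K$ is a solid, $\tau_c$-closed convex cone. It contains every $\xi_j$.

For $t\in[0,1]$, we have $h_{f(t)}=(t-\cdot)_+^2$ and $\lambda(f(t))=-t$, and $f(t)$ has no $\xi$-component. It follows that $f$ is $K$-convex, and that $q(y-f(t))$ is jointly convex in $(y,t)$ and continuous in $t$. The upper image is a sublevel set of the real-valued convex function $y\mapsto\min_tq(y-f(t))$, so it is $\tau_c$-closed.

For $\theta>0$, put
$$k'_\theta(y)=\int_0^1h_y(s)\,ds+\theta\lambda(y).$$
Both terms are nonnegative on $K$. If $y\in K$ and $k'_\theta(y)=0$, then $h_y\equiv0$. This gives $\alpha=0$, $\gamma=0$ and $p(-\beta)=0$, so $\beta\ge0$. Then $\lambda(y)=0$ gives $\beta=0$. Thus $k'_\theta\in K^\#$, the cone is pointed, and (S) holds.

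For $0<\theta\le1$, the function $k'_\theta(f(t))=t^3/3-\theta t$ is minimal at $t=\sqrt\theta$. So $f(t)$ is a minimal value and a dual solution for every $t>0$. The point $0$ is efficient because $h_{-f(t)}(0)=-t^2<0$ for $t>0$.

Suppose that $|I|\le\aleph_{d-1}$. Take $w$ from Lemma 3.2 (1°) with $x=0$, and put
$$k'(y)=\int_0^1h_y(s)\,ds+\tfrac12\langle w,\beta\rangle.$$
Let $y\in K\setminus\{0\}$. If $\beta=0$, then $h_y$ is nonnegative and nonzero, so $k'(y)>0$. Otherwise put $z=-\beta$, so that $k'(y)\ge p(z)-\frac12\langle w,z\rangle$. If $z$ has a positive entry, this bound is at least $\frac12p(z)>0$. If $z\le0$, it equals $-\frac12\langle w,z\rangle>0$. Hence $k'\in K^\#$. Since $k'(f(t))=t^3/3\ge0$, we obtain $0\in\Psi$.

Conversely, suppose that $0\in\Psi$. Take $k'\in K^\#$ with $k'(e)=1$ and $k'\circ f\ge0$, and put $w_j=k'(\xi_j)>0$. For $z\in\mathbb R^{(J)}$, $M=\sum_j|z_j|$ and $0<t\le1$, consider
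$$y=(p(z)+Mt)\,e-\sum_jz_j\xi_j-\frac Mt\,\eta_t.$$
Then $h_y\ge p(z)$ and $\lambda(y)\ge M-\sum_jz_j\ge0$, so $y\in K$. Consequently,
$$0\le k'(y)\le p(z)+Mt-\langle w,z\rangle.$$
Letting $t\downarrow0$ gives $\langle w,\cdot\rangle\le p$, and Lemma 3.2 (2°) applies. □

### 4.3. Converse vector duality

For nonnegative $a\in\mathbb R^{(\mathcal L)}$, put
$$T(a)=\sum_{j\in J}\ \min_{L\ni j}a_L.$$
Two distinct lines share at most one point, so the sum is finite. The function $T$ is concave, and it is continuous on each finite-dimensional coordinate orthant.

Let $E=\mathbb R\times\mathbb R^{(\mathcal L)}$, with the relatively solid cone $K=\mathbb R_+\times\{0\}$. We consider
$$f(a):=\big(-\min\{1,T(a)\},\ a\big)\to\min\ \text{w.r.t. }K,\qquad a\in\Omega=\mathbb R_+^{(\mathcal L)}.\tag{4.3}$$
Its upper image is convex and algebraically closed, and (R1)–(R4) hold.

**Theorem 4.3.** *For problem (4.3), the following assertions are equivalent:*

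1° *$|I|\le\aleph_{d-2}$.*

2° *The upper image is $\tau_c$-closed.*

3° *Converse duality holds.*

*For $I=\mathbb R$ and $d=3$, each of them is equivalent to CH.*

*Proof.* 1° ⇒ 2°. Every finite-to-one assignment $\sigma$ on $J$ defines a linear functional $u^\sigma(a)=\sum_ja_{\sigma(j)}$ with $T\le u^\sigma$ on $\Omega$. Given $a\in\Omega$, only finitely many $j$ satisfy $a_{\sigma(j)}>0$. Reassign each of them to a line through it on which $a$ is least. For the new assignment, $u^\sigma(a)=T(a)$. Therefore
$$f[\Omega]+K=\{(r,a)\mid a\ge0,\ r\ge-1,\ r\ge-u^\sigma(a)\text{ for all such }\sigma\},$$
which is an intersection of closed half-spaces.

2° ⇒ 3°. This is Proposition 2.1 (2°).

3° ⇒ 1°. Suppose that $|I|>\aleph_{d-2}$. The weight $(1,0)$ shows that $(-1,0)\in\Psi$. Let $(r,0)\in\Psi$, and normalize its weight to $(1,u)$. Then
$$r\le-\min\{1,T(a)\}+\langle u,a\rangle\qquad\text{for all }a\in\Omega.$$
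This forces $u\ge0$. Given $\varepsilon>0$, take $S$ from Lemma 3.1 (2°) and put $a=1_{\mathcal L(S)}/|S|$. Then $T(a)\ge1$ and $\langle u,a\rangle<\varepsilon$, so $r<-1+\varepsilon$. Hence $r\le-1$, and $(-1,0)$ is a dual solution. It is not in the upper image, since $T(0)=0$. □

### 4.4. A duality gap that measures the continuum

Let $J^*$ be the disjoint union of the sets $\mathbb R^d$ for $d\ge2$, and let $\mathcal L^*$ be the set of all their lines. Write $d(j)$ for the length of $j\in J^*$. With $E=\mathbb R$ and $K=\mathbb R_+$, consider (P) for
$$\begin{gathered}\widehat\Omega=\Big\{x\in\mathbb R_+^{(J^*)}\ \Big|\ \sum_jx_j\le1\Big\},\qquad f(x)=-\sum_j(d(j)-1)x_j,\\ V=\mathbb R^{(\mathcal L^*)},\qquad C=\mathbb R_+^{(\mathcal L^*)},\qquad g(x)=(\max\nolimits_Lx)_{L\in\mathcal L^*}.\end{gathered}\tag{4.4}$$
This is a convex problem with $\Omega=\{0\}$ and optimal value $0$.

**Theorem 4.4.** *If $2^{\aleph_0}=\aleph_m$ for an integer $m\ge1$, then the dual of (4.4) has the optimal value $-m$, which is attained. If there is no such integer, the dual is infeasible.*

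*Proof.* Let $u\ge0$ be a multiplier and suppose that $2^{\aleph_0}>\aleph_{d-2}$. Given $\varepsilon>0$, take $S\subseteq\mathbb R^d$ from Lemma 3.1 (2°). At $x=1_S/|S|$, the Lagrangian is smaller than $-(d-1)+\varepsilon$. So the dual value is at most $-(d-1)$. This proves the second assertion. If $2^{\aleph_0}=\aleph_m$, the choice $d=m+1$ gives the upper bound $-m$.

Assume that $2^{\aleph_0}=\aleph_m$. For each $d\ge m+2$, choose a finite-to-one assignment $\sigma_d$ on $\mathbb R^d$, and put $u_L=(d-1)|\sigma_d^{-1}(L)|$ for the lines of $\mathbb R^d$. Put $u_L=0$ for all other lines. Then every $x\in\widehat\Omega$ satisfies
$$f(x)+\langle u,g(x)\rangle\ge-\sum_{d(j)\le m+1}(d(j)-1)x_j\ge-m.\qquad\square$$

### 4.5. Nonexistence of primal criteria

**Definition 4.1.** A *sequential primal condition* is a statement about (P) and a point $\bar x\in\Omega$ that is built as follows.

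- Terms are formed from variables, real constants and $\bar x$ by the algebraic operations and the maps $f,g$ (extended by zero outside $\widehat\Omega$).
- Basic statements are equations, inequalities between scalars, and memberships in $\widehat\Omega$, $K$ or $C$.
- One may use negation, conjunctions and disjunctions of arbitrarily many statements, and quantifiers over finite or countable families of scalars and of vectors in $X,E,V$.

These are the sentences of the logic $L_{\infty\omega_1}$. They include Slater's condition and the intrinsic core condition of [6, Th. 4.5]. They also include all conditions formed with convex hulls, conic hulls, cores, intrinsic cores and algebraic closures, or with multipliers on countable-dimensional subspaces.

**Theorem 4.5.** *The following assertions hold in ZFC:*

1° *Among problems satisfying (S), no sequential primal condition is necessary and sufficient for strong duality at the value of an efficient solution $\bar x$.*

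2° *Among convex problems with a relatively solid ordering cone that satisfy (R1)–(R4), no sequential primal condition characterizes $\tau_c$-closedness of the upper image. The same is true of converse duality.*

*Proof.* We use a back-and-forth argument in the manner of Karp [12]. For 1°, let $P(I)$ be problem (4.1) with $d=2$. For 2°, let it be problem (4.3) with $d=3$. Put $\bar x=0$, and take $|I|=\aleph_1$ and $|I'|=\aleph_2$. By Theorems 4.1 and 4.3, the property in question holds for $P(I)$ and fails for $P(I')$. It suffices to show that the two problems satisfy the same sequential primal conditions.

Every vector involves only finitely many elements of the index set. The vectors that involve only elements of a countably infinite $I_0\subseteq I$ form a copy of $P(I_0)$. A bijection $\pi$ from $I_0$ onto a subset $I_0'\subseteq I'$ induces an isomorphism from $P(I_0)$ onto $P(I_0')$ that fixes the scalars.

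We claim that, for every such $\pi$, a formula with countably many parameters from $P(I_0)$ holds in $P(I)$ if and only if it holds in $P(I')$ for the images of the parameters. This is clear for basic statements, and it is preserved by negation, conjunction and disjunction.

Suppose that an existential quantifier has a countable family of witnesses in $P(I)$. They lie in $P(I_1)$ for some countable $I_1\supseteq I_0$. Since $I'$ is uncountable, $\pi$ extends to an injection of $I_1$ into $I'$. The induction hypothesis then transfers the witnesses. The opposite direction is symmetric. This proves the claim, and sentences are a special case. □

## 5. Universality of vector duality

We now determine which statements can occur as strong duality assertions for explicit problems.

A *$\Sigma^2_1$ formula* $\varphi(t)$ has the form "there is $A\subseteq\mathbb R$ such that $\theta(A,t)$". Here $\theta$ is built from polynomial equations and inequalities with integer coefficients and from the predicates "$\in\mathbb N$" and "$\in A$", using finite connectives and quantifiers over real numbers. This class includes CH, the existence of a P-point ultrafilter, and every statement of second-order arithmetic.

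### 5.1. Constraint systems

A *constraint system* on a set $W$ is a set $\Gamma$ of functions from finite nonempty subsets of $W$ to $\mathbb N$, called *forbidden patterns*. A *solution* is a function $a:W\to\mathbb N$ that extends no forbidden pattern.

**Lemma 5.1.** *For every $\Sigma^2_1$ formula $\varphi(t)$, there are a set $W$ and constraint systems $\Gamma_t$ on $W$ such that $\varphi(t)$ holds if and only if $\Gamma_t$ has a solution. The sets $W$ and $\{(t,\rho)\mid\rho\in\Gamma_t\}$ are Borel with recursive codes.*

*Proof.* Represent $A$ as the zero set of an unknown real function. Put $\theta$ in prenex form and replace its existential quantifiers by unknown Skolem functions. Remove compound arguments of the unknown functions by using the equivalence of $\chi(F(\tau))$ with $\forall u\,(u=\tau\Rightarrow\chi(F(u)))$.

Merge the unknown functions into one function on the disjoint union $D$ of their domains. Then $\varphi(t)$ takes the form
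$$\exists F:D\to\mathbb R\ \ \forall z\in\mathbb R^N:\quad\big(t,z,F(\pi_1z),\dots,F(\pi_rz)\big)\in B.$$
Here each $\pi_i:\mathbb R^N\to D$ selects coordinates, and $B$ is defined without quantifiers and without $A$.

Code a real $x$ by the characteristic sequence $\hat x\in\mathbb N^{\mathbb N}$ of the set of rationals below $x$. The codes of the tuples in $B$ form an arithmetical set, which is therefore the projection of the set of branches of a recursive tree $\mathcal T$ [19]. In other words, a tuple $\alpha$ of sequences codes a point of $B$ if and only if there is $\beta\in\mathbb N^{\mathbb N}$ with $(\alpha,\beta)|_m\in\mathcal T$ for all $m\ge1$. The symbol $|_m$ denotes truncation to the first $m$ terms.

Let $W=(D\sqcup\mathbb R^N)\times\mathbb N$. For $a:W\to\mathbb N$, write $a_u=a(u,\cdot)$. By the axiom of choice, $\varphi(t)$ holds if and only if some $a$ satisfies
$$(\hat t,\hat z,a_{\pi_1z},\dots,a_{\pi_rz},a_z)|_m\in\mathcal T\qquad\text{for all }z\in\mathbb R^N,\ m\ge1.$$
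For fixed $z$ and $m$, this requirement concerns only the values of $a$ on the finite set $\{\pi_1z,\dots,\pi_rz,z\}\times\{0,\dots,m-1\}$. Let $\Gamma_t$ consist of all functions on such sets that violate it. Since $z$ and $m$ can be read off from the domain of a pattern, the relation $\rho\in\Gamma_t$ is arithmetical. □

The next lemma replaces the discrete constraints by linear ones. A *barrier* for $\Gamma$ is a function $b:F\to\mathbb N$, with $F\subseteq W$ finite and nonempty, such that every $a:F\to\mathbb N$ with $a(v)<b(v)$ for all $v\in F$ extends a forbidden pattern.

**Lemma 5.2.** *For a constraint system $\Gamma$ on $W$, the following assertions are equivalent:*

1° *$\Gamma$ has a solution.*

2° *There are $q:W\times\mathbb N\to\mathbb R$ and $u:W\times\mathbb N^{\mathbb N}\to\mathbb R$ such that*
$$\sum_{v\in\operatorname{dom}b}q(v,b(v))>0\quad\text{for all barriers }b,\qquad h(n)\,q(v,n)\le u(v,h)\quad\text{for all }v,h,n.$$

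*If they hold, all sums in 2° can be made at least $1$.*

*Proof.* Let $a$ be a solution. Put $q(v,n)=1$ for $n\le a(v)$ and $q(v,n)=0$ otherwise, and put $u(v,h)=\max_{n\le a(v)}h(n)$. Every barrier satisfies $b(v)\le a(v)$ for some $v$, so its sum is at least $1$.

Conversely, assume 2° and fix $v$. If $q(v,n)>0$ for all $n\ge1$, choose $h$ with $h(n)q(v,n)\ge n$ for all $n\ge1$. This contradicts the bound $u(v,h)$. Hence there is $N(v)\ge1$ with $q(v,N(v))\le0$.

It follows that no finite restriction of $N$ is a barrier. So any finitely many forbidden patterns are avoided by some point of the compact space $\prod_{v\in W}\{0,\dots,N(v)-1\}$. The points that avoid a given pattern form a closed set. By compactness, some point avoids all patterns. □

The use of the sequences $h$ adapts the argument that positive functionals on $\mathbb R^{\mathbb N}$ have finite support (see Basu, Martin and Ryan [2]).

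### 5.2. The universality theorem

Put $y(t)=(t^2,(1-t)^2)$ for $0\le t\le1$.

**Theorem 5.1.** *For every $\Sigma^2_1$ formula $\varphi(t)$, one can construct an explicit problem (P) with $E=\mathbb R^2$, $K=\mathbb R^2_+$, $C=\{0\}$, linear maps $f,g$ and a simplex $\widehat\Omega$, such that ZFC proves the following assertions:*

1° *$f[\Omega]$ is compact and convex, and $\mathrm{MIN}(f[\Omega],K)=\{y(t)\mid0\le t\le1\}$.*

2° *Conditions (R1) and (R2) hold.*

3° *$\mathrm{MAX}(\Psi,K)=\{y(t)\mid0<t<1\text{ and }\varphi(t)\}$.*

*If $\varphi$ is a sentence, the objective can be changed, keeping its values on $\Omega$, so that each of (R1)–(R4) is equivalent to $\varphi$.*

*Proof.* Take $W$ and $\Gamma_s$ from Lemma 5.1. Let $V$ have the basis vectors $e_{s,v,n}$ and $e_{s,v,h}$, where $s\in[0,1]$, $v\in W$, $n\in\mathbb N$ and $h\in\mathbb N^{\mathbb N}$. The basis of $X$ and the values of $f$ and $g$ on it are given in the following table, where $\gamma(b)=2^{-\max b}$.

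| Basis vector of $X$ | Value of $f$ | Value of $g$ |
|---|---|---|
| $s$ | $y(s)$ | $0$ |
| $(s,b)$, with $b$ a barrier for $\Gamma_s$ | $y(s)-\gamma(b)(1,1)$ | $\sum_{v\in\operatorname{dom}b}e_{s,v,b(v)}$ |
| $(s,v,h,n)$ | $y(s)$ | $e_{s,v,h}-h(n)e_{s,v,n}$ |

Let $\widehat\Omega$ be the convex hull of this basis. Whether $b$ is a barrier is decided by finitely many membership tests in $\Gamma_s$. Hence the problem is explicit.

1° Let $x\in\Omega$. The coordinates of $g(x)$ at the vectors $e_{s,v,h}$ force all variables of the third type to vanish. The remaining coordinates then force those of the second type to vanish. So $f[\Omega]$ is the convex hull of the arc $y([0,1])$, and it is compact.

By Jensen's inequality, each point of $f[\Omega]$ lies above a point of the arc. For the weight $k'_t=(1-t,t)$, we have
$$k'_t(y(s))=t(1-t)+(s-t)^2.$$
Thus $y(t)$ is the unique minimizer of $k'_t$ on $f[\Omega]$. This proves 1°.

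2° Fix $t\in[0,1]$ and $\varepsilon\ge0$, and put $\delta_s=(s-t)^2+\varepsilon$. A multiplier $c'\in V'$ is an arbitrary family of numbers $q_s(v,n)=c'(e_{s,v,n})$ and $u_s(v,h)=c'(e_{s,v,h})$. We test the Lagrangian on the basis vectors. The inequality
$$k'_t\circ f+c'\circ g\ge t(1-t)-\varepsilon\qquad\text{on }\widehat\Omega$$
holds if and only if, for each $s$,
$$\sum_{v\in\operatorname{dom}b}q_s(v,b(v))\ge\gamma(b)-\delta_s,\qquad h(n)q_s(v,n)\le u_s(v,h)+\delta_s\tag{5.1}$$
for all barriers $b$ of $\Gamma_s$ and all $v,h,n$. The systems for different values of $s$ have no unknowns in common.

Suppose that $\delta_s>0$. Choose $N$ with $2^{-N}\le\delta_s$. Put $q_s(v,n)=1$ for $n\le N$ and $q_s(v,n)=0$ otherwise, and put $u_s(v,h)=\max_{n\le N}h(n)$. If $\max b\le N$, the sum in (5.1) is at least $1$. If $\max b>N$, the sum is nonnegative and $\gamma(b)\le\delta_s$. So (5.1) is solvable whenever $\delta_s>0$.

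For $\varepsilon>0$, this covers all $s$. Hence every $k'_t$ is normal, which proves 2°.

3° For $\varepsilon=0$, only the system with $s=t$ remains to be considered. Since $0<\gamma(b)\le1$, Lemma 5.2 shows that it is solvable if and only if $\Gamma_t$ has a solution. Thus $k'_t$ is stable if and only if $\varphi(t)$ holds.

If $0<t<1$ and $\varphi(t)$ holds, then $y(t)\in\Psi$, so $y(t)$ is a dual solution. Conversely, by Proposition 2.1, every dual solution lies in the upper image and minimizes its weight there. After scaling, that weight is $k'_t$ with $0<t<1$. The dual solution is therefore $y(t)$, and its multiplier shows that $k'_t$ is stable.

For the last assertion, replace $\gamma(b)$ by $1$. If $\varphi$ holds, Lemma 5.2 solves (5.1) for all $s$ and $t$ with $\varepsilon=0$. This gives (R4), which implies the other three conditions. Each of the four conditions implies (R1). If (R1) holds, then (5.1) is solvable for $s=t=\varepsilon=\frac12$, with all barrier sums at least $\frac12$. Lemma 5.2 then gives $\varphi$. □

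### 5.3. Sharpness

**Proposition 5.1.** *Let (P) be an explicit problem.*

1° *The statement $\bar y\in\Psi$ is $\Sigma^2_1$. In particular, so is strong duality at a given minimal value.*

2° *Let $M$ be a transitive model of ZFC in which (P) satisfies (S), and let $\bar y$ be a point of $E$ in $M$. If $\bar y\in\Psi$ holds in an extension of $M$ by one Cohen real, then it holds in $M$.*

*Proof.* 1° The graphs of $k'$ and $c'$ can be coded by one set of reals. Linearity, positivity and the Lagrangian inequality involve only quantifiers over reals.

2° Borel sets and maps are absolute between the two models. So some condition $r_0$ forces that a name $\dot k$ is linear on the ground model space $E$, strictly positive on its cone $K$, and at least $\dot k(\bar y)$ on its set $f[\Omega]$. We work in $M$ below $r_0$. Fix $e\in\operatorname{cor}K$ and normalize so that $\dot k(e)=1$. Each $y\in E$ lies between $-me$ and $me$ for some integer $m$, so $|\dot k(y)|\le m$ is forced.

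Enumerate the Cohen conditions below $r_0$ as $r_1,r_2,\dots$. For each $n\ge1$, choose an ultrafilter $U_n$ containing $r_n$ on the Boolean completion of the forcing. By compactness of $[-m,m]$, there is a unique real number $k'_n(y)$ such that the truth value of $|\dot k(y)-k'_n(y)|<\varepsilon$ belongs to $U_n$ for every $\varepsilon>0$. Then $k'_n\in K^+$, $k'_n(e)=1$, and $k'_n\ge k'_n(\bar y)$ on $f[\Omega]$.

For each $y\in K\setminus\{0\}$, some $r_n$ forces a positive rational lower bound for $\dot k(y)$, and then $k'_n(y)>0$. Therefore $k'=\sum_{n\ge1}2^{-n}k'_n$ belongs to $K^\#$ and satisfies $k'\ge k'(\bar y)$ on $f[\Omega]$. Condition (R3) supplies a multiplier. □

**Remark 5.1.** The $\Sigma^2_1$ sentence "there is a nonconstructible real" is false in the constructible universe and true in its Cohen extension, and CH holds in both. By Theorem 5.1, assuming CH therefore does not settle strong duality for explicit linear problems. By Proposition 5.1 (2°), no explicit problem that provably satisfies (S) expresses this sentence as strong duality at a recursively coded point. The standard assumptions thus exclude universality, although they do not exclude undecidability.

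**Remark 5.2.** Suppose that each of $E$ and $V$ is some $\mathbb R^m$ or $\mathbb R^{(\mathbb N)}$. For an explicit problem, the pair $(k',c')$ is then coded by one real, and $\bar y\in\Psi$ is a $\Sigma^1_2$ statement. By Shoenfield's theorem [10], forcing cannot change its truth value. So dependence on CH does not occur in this setting.

## 6. Conclusions

We have asked whether the validity of Lagrangian vector duality in real linear spaces can be recognized from the primal data. For conditions that quantify over points and sequences, the answer is negative, even for solid cones under Slater's condition. For explicit problems, ZFC may fail to decide each of the hypotheses that [6] leaves to be verified: proper minimality of a given minimal value, $\tau_c$-closedness of the upper image, and the regularity conditions (R1)–(R4). Without Slater's condition, strong duality for explicit linear problems with two objectives expresses exactly the $\Sigma^2_1$ statements.

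Exact primal criteria of this kind must therefore be confined to special classes of spaces and cones, such as those with the Kreps–Yan property. It remains open which $\Sigma^2_1$ statements occur under the standard assumptions. Theorem 4.1 realizes $2^{\aleph_0}\le\aleph_n$ for every integer $n\ge1$, and Proposition 5.1 gives a necessary condition.
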